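# A count by hand of the 145 critical points of a binary ancestral graph model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drton and Garcia showed that, for positive counts, a binary ancestral graph model on four vertices has a unimodal likelihood function, although its likelihood equations have 145 solutions, all real. They obtained this number by computer. We give an elementary, self-contained proof of their theorem. The solutions correspond to the ways of marking at most three cells of a 4×4 Sudoku grid with no two marks in one row, column or block, and there are 1 + 16 + 64 + 64 of these.

*Running title:* Critical points of a binary ancestral graph model

*Key words:* ancestral graph, hyperplane arrangement, marginal independence, maximum likelihood degree, sign pattern

## 1 Introduction

Ancestral graphs describe the independences that remain when some variables of a Bayesian network are hidden (Richardson & Spirtes, 2002). A basic example is the graph $X_1\to X_2\leftrightarrow X_3\leftarrow X_4$, whose model is defined by

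$$X_1\perp\!\!\!\perp (X_3,X_4),\qquad (X_1,X_2)\perp\!\!\!\perp X_4. \tag{1}$$

For Gaussian variables, the likelihood function of this model can have several local maxima (Drton & Richardson, 2004). For binary variables and positive counts, Drton & Garcia (n.d., Thm. 4) proved that it has only one, and that the likelihood equations have exactly 145 complex solutions, all of them real. Unimodality is a matter of concavity, and Drton (2009, Thm. 13) extended it to a class of chain graph models. The difficulty lies in the count.

Drton and Garcia reach the number 145 in three stages. First, a theorem of Varchenko (1995) equates the number of solutions with the number of bounded regions of an arrangement of 16 hyperplanes in $\mathbb R^8$. They quote it from Catanese *et al.* (2006, Thm. 13), whose proof uses the Hilbert series of an algebra of reciprocals of linear forms. Second, a theorem of Zaslavsky (1975) expresses the number of bounded regions through the Poincaré polynomial of the arrangement. Third, this polynomial is found by computer. We know of no earlier derivation by hand.

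In this paper we list the bounded regions directly, by asking which conditional "probabilities" can be negative in such a region (Section 2). This makes the Poincaré polynomial, Zaslavsky's theorem and the computer unnecessary. We then prove the required case of Varchenko's theorem from one identity, and deduce the full theorem of Drton and Garcia (Section 3). No result from the literature is assumed in the proofs. Section 4 gives some consequences and an open question.

The parameterization we use is that of Drton and Garcia. The closest precedent for our count is the work of Hoşten & Sullivant (2007), who count the critical points of a different problem, with bivariate missing data, by classifying the sign patterns of tables that give bounded regions. Short proofs of reality in Varchenko's theorem are also known. Ours is a variant of the argument by imaginary parts found, for example, in Scholten & Vinzant (2018, Prop. 6.1). Our contribution is Proposition 1 and the count that follows from it.

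## 2 Sign patterns in the binary model

### 2.1 Parameterization by a block matrix

Let $\Delta\subset\mathbb R^{16}$ be the simplex of distributions $p=(p_{ijk\ell})$ of four variables with values in $\{0,1\}$, and let $\mathbb G$ be the set of $p\in\Delta$ that satisfy (1). A plus sign in place of an index denotes summation. For $\theta=(t_{20},t_{21},t_{30},t_{31},u_{00},u_{01},u_{10},u_{11})$, form the $4\times4$ matrix

$$Q(\theta)=\begin{pmatrix}Q_{00}&Q_{01}\\ Q_{10}&Q_{11}\end{pmatrix},\qquad
Q_{i\ell}=\begin{pmatrix}u_{i\ell}&t_{2i}-u_{i\ell}\\ t_{3\ell}-u_{i\ell}&1-t_{2i}-t_{3\ell}+u_{i\ell}\end{pmatrix}. \tag{2}$$

Write $q_{ijk\ell}(\theta)$, $j,k\in\{0,1\}$, for the $(j,k)$ entry of the *block* $Q_{i\ell}$. The map $\theta\mapsto Q(\theta)$ is affine and injective. Its image consists of the matrices with the following property:

> (M) Each block sums to one, and the two halves of any row or column have equal sums.

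We call this common half-sum the *margin* of the row or column. The row margins are $t_{2i}$ and $1-t_{2i}$, and the column margins are $t_{3\ell}$ and $1-t_{3\ell}$.

The strictly positive distributions in $\mathbb G$ are exactly those of the form

$$p_{ijk\ell}=s_1^{1-i}(1-s_1)^i\,s_4^{1-\ell}(1-s_4)^\ell\,q_{ijk\ell}(\theta), \tag{3}$$

with $s_1,s_4\in(0,1)$ and all entries of $Q(\theta)$ positive. Indeed, (1) makes $X_1$ and $X_4$ independent. It also makes $P(X_2=j\mid X_1=i,X_4=\ell)$ free of $\ell$ and $P(X_3=k\mid X_1=i,X_4=\ell)$ free of $i$. Thus the four conditional tables of $(X_2,X_3)$ given $(X_1,X_4)$ form a matrix satisfying (M). Conversely, summing (3) over $j$, or over $k$, gives the two factorizations that (1) requires.

### 2.2 Bounded regions

For a set $S$ of cells of the $4\times4$ grid, let $R_S$ be the set of $\theta\in\mathbb R^8$ for which $Q(\theta)$ is negative on $S$ and positive elsewhere. The non-empty sets $R_S$ are called *regions*. They are open. Call $S$ *scattered* if no two of its cells share a row, a column or a block.

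**Proposition 1.** *The set $R_S$ is non-empty and bounded if and only if $S$ is scattered and $|S|\le3$.*

*Proof.* *Step 1: in a bounded region, all margins are positive.* Consider a block, and abbreviate $a=t_{2i}$, $b=t_{3\ell}$, $u=u_{i\ell}$. By (2), its signs are determined by the position of $u$ relative to the four numbers

$$0,\quad a,\quad b,\quad a+b-1. \tag{4}$$

The order of these numbers, ties included, is determined by how $a$ and $b$ compare with $0$ and $1$, and how $a$ compares with $b$ and $1-b$. For $\lambda>0$, let

$$\varphi(x)=\begin{cases}x-\lambda,&x<0,\\ x,&0\le x\le1,\\ x+\lambda,&x>1.\end{cases}$$

This function is strictly increasing, fixes $0$ and $1$, and satisfies $\varphi(1-x)=1-\varphi(x)$. Replacing $a,b$ by $\varphi(a),\varphi(b)$ therefore preserves the order of the numbers (4). Since each $u_{i\ell}$ occurs in only one block, we can apply $\varphi$ to all four $t$-parameters and then choose new $u_{i\ell}$ so as to keep all sixteen signs. As $\lambda$ is arbitrary, the $t$-parameters of a point in a bounded region must lie in $[0,1]$. As the region is open, they lie in $(0,1)$.

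*Step 2: if $R_S$ is a bounded region, then $S$ is scattered.* Take $\theta\in R_S$. By Step 1, the horizontal and vertical neighbours of a negative entry within its block are positive. Suppose two negative entries share a block or a row. Then they are diagonally opposite in one block, or they lie in different halves of one row. Subtract $\lambda>0$ from each of them, and add $\lambda$ to the vertical neighbour of each within its block.

No sign changes, and neither does the sum of any block or half-column. In the first case the half-row sums are also unchanged. In the second case both halves of one row lose $\lambda$ and both halves of another gain $\lambda$. So (M) holds for every $\lambda>0$, contradicting boundedness. The transposed argument excludes two negative entries in one column.

*Step 3: if $S$ is scattered, then $R_S$ is bounded.* Every row and every column has a half with two positive entries. So all margins are positive, and the $t$-parameters lie in $(0,1)$. Each of the two diagonals of a block contains a positive entry, which gives

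$$-1<\min\{0,a+b-1\}<u<\max\{a,b\}<1.$$

*Step 4: for scattered $S$, the set $R_S$ is non-empty if and only if $|S|\le3$.* Fix the $t$-parameters in $(0,1)$, as Step 3 requires, and consider a cell with row margin $r$ and column margin $c$. Its entry $x$ can be chosen freely, and the other entries of its block are then $r-x$, $c-x$ and $1-r-c+x$. The choice $x=rc$ makes the whole block positive. The entry $x$ is negative and the other three are positive exactly when $r+c-1<x<0$. Hence $R_S$ is non-empty if and only if the $t$-parameters can be chosen in $(0,1)$ so that

$$r+c<1\quad\text{for every cell of }S. \tag{5}$$

A scattered set has at most four cells. If it has four, it meets every row and column once. The row margins sum to $2$, as do the column margins, so adding the inequalities (5) gives $4<4$.

If $|S|\le3$, some block misses $S$, and by symmetry we may take it to be $Q_{11}$. Each other block imposes at most one inequality. Choose $t_{20}$ arbitrarily in $(0,1)$. Then choose $t_{30}$ to satisfy (5) in $Q_{00}$, then $t_{31}$ to satisfy it in $Q_{01}$, and finally $t_{21}$ to satisfy it in $Q_{10}$. Each choice is possible, because one of $r,c$ is already fixed in $(0,1)$ and the other can be made arbitrarily small. □

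**Corollary 2.** *There are exactly 145 bounded regions, and $R_\emptyset$ is one of them.*

*Proof.* To build a scattered set, first choose the blocks that it occupies. In a row of blocks that is met, there are two ways to assign rows to the marked cells: one cell may take either row, and a second cell, if present, must take the other. The same holds, independently, for columns. So a choice of blocks meeting $m$ of the four rows and columns of blocks gives $2^m$ scattered sets.

| Occupied blocks | Choices | $m$ | Scattered sets |
|---|---|---|---|
| none | 1 | 0 | 1 |
| one | 4 | 2 | 16 |
| two adjacent | 4 | 3 | 32 |
| two opposite | 2 | 4 | 32 |
| three | 4 | 4 | 64 |

The last column sums to 145. □

## 3 Likelihood inference in the binary model

### 3.1 Solutions of the likelihood equations

Write $\alpha=(i,j,k,\ell)$ for a cell. Let the counts $n_\alpha$ be positive, with total $N$, and let $L(p)=\prod_\alpha p_\alpha^{n_\alpha}$ be the likelihood function. In the parameters of (3),

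$$\begin{aligned}\log L={}&n_{0+++}\log s_1+n_{1+++}\log(1-s_1)\\&+n_{+++0}\log s_4+n_{+++1}\log(1-s_4)+\sum_\alpha n_\alpha\log q_\alpha(\theta).\end{aligned}$$

The derivatives in $s_1$ and $s_4$ vanish exactly at

$$\hat s_1=n_{0+++}/N,\qquad \hat s_4=n_{+++0}/N. \tag{6}$$

The remaining likelihood equations are

$$\sum_\alpha\frac{n_\alpha}{q_\alpha(\theta)}\,\nabla q_\alpha=0, \tag{7}$$

where the gradients $\nabla q_\alpha$ are constant real vectors. A *solution* is a point $\theta\in\mathbb C^8$ at which no $q_\alpha$ vanishes and (7) holds. With the auxiliary unknowns $w_\alpha=n_\alpha/q_\alpha(\theta)$, these points correspond bijectively to the solutions of the polynomial system

$$w_\alpha q_\alpha(\theta)=n_\alpha\ \text{ for all }\alpha,\qquad \sum_\alpha w_\alpha\nabla q_\alpha=0. \tag{8}$$

**Proposition 3 (Varchenko, 1995).** *Every solution of (7) is real and lies in a bounded region. Each bounded region contains exactly one solution.*

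*Proof.* Let $\theta$ be a solution, let $\theta'\in\mathbb C^8$, and put $\rho_\alpha=q_\alpha(\theta')/q_\alpha(\theta)$. Since $q_\alpha$ is affine, multiplying (7) by $(\theta'-\theta)^t$ gives

$$\sum_\alpha n_\alpha\rho_\alpha=N. \tag{9}$$

We apply this identity three times.

First let $\theta'$ be the complex conjugate of $\theta$. Then $|\rho_\alpha|=1$ for all $\alpha$, so (9) forces every $\rho_\alpha$ to equal $1$. As $Q$ is injective, $\theta'=\theta$. Thus $\theta$ is real.

Next let $\theta'$ be any point in the region of $\theta$. Then all $\rho_\alpha$ are positive, so (9) gives $|q_\alpha(\theta')|\le N|q_\alpha(\theta)|/n_\alpha$. Thus the region is bounded.

Finally let $\theta'$ be a solution in that region. Adding (9) to the same identity with $\theta$ and $\theta'$ exchanged gives $\sum_\alpha n_\alpha(\rho_\alpha+\rho_\alpha^{-1}-2)=0$. Every term is non-negative, so all $\rho_\alpha=1$ and $\theta'=\theta$.

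For existence, consider $\prod_\alpha|q_\alpha|^{n_\alpha}$ on the compact closure of a bounded region. It is positive in the region and zero on the boundary, so it has a maximum in the region. Its logarithmic gradient vanishes there, which is (7). □

### 3.2 Maximum likelihood estimation

**Theorem 4 (Drton & Garcia).** *Suppose that every count $n_{ijk\ell}$ is positive. Then $L$ has exactly one local maximum on $\mathbb G$, namely the maximum likelihood estimate $\hat p$. The parameters $\hat s_1,\hat s_4$ of $\hat p$ are the ratios (6), and its other eight parameters are obtained from the polynomial system (8). This system has exactly 145 complex solutions. All are real, and exactly one of them gives, through (3) and (6), a point of $\Delta$.*

*Proof.* By Corollary 2 and Proposition 3, there are 145 solutions, all real, one in each bounded region. The numbers (3) always sum to one. Since $\hat s_1,\hat s_4\in(0,1)$, they have the signs of the $q_\alpha(\theta)$. So the solution $\hat\theta$ in $R_\emptyset$ is the only one that gives a point of $\Delta$. Call this point $\hat p$.

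Let $p$ be any local maximum of $L$ on $\mathbb G$. Flipping each of the four variables independently with probability $\varepsilon\in(0,1)$ preserves (1), and gives strictly positive distributions that tend to $p$ as $\varepsilon\to0$. Hence $L(p)>0$, so $p$ is strictly positive. It therefore has the form (3), with parameters in the open set $(0,1)^2\times R_\emptyset$, and the gradient of $\log L$ vanishes at these parameters. They must be $(\hat s_1,\hat s_4,\hat\theta)$, so $p=\hat p$. Finally, $L$ attains a global maximum on the compact set $\mathbb G$, and this can only be at $\hat p$. □

*Remark.* The count is the same with multiplicities. At a solution, the Jacobian matrix of (7) is $-\sum_\alpha n_\alpha q_\alpha^{-2}\,\nabla q_\alpha(\nabla q_\alpha)^t$. It is negative definite, because the solution is real and the vectors $\nabla q_\alpha$ span $\mathbb R^8$.

## 4 Conclusion

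Besides counting the solutions, the proof locates them. For any positive counts, each solution is identified by the cells to which it assigns negative values, and there are 1, 16, 64 and 64 solutions with zero, one, two and three such cells. At all 145 solutions the four parameters $t_{2i},t_{3\ell}$ lie in $(0,1)$, so the 144 inadmissible solutions fail only in the joint tables of $(X_2,X_3)$.

The proof of Proposition 3 uses only that $Q$ is a real, injective affine map, and so it applies equally to variables with more than two levels. Proposition 1, in contrast, relies on having four blocks of size $2\times2$. We leave open the description of the bounded sign patterns for arbitrary numbers of levels.

## References

Catanese, F., Hoşten, S., Khetan, A. & Sturmfels, B. (2006). The maximum likelihood degree. *Amer. J. Math.* **128**, 671–697. `math/0406533`.

Drton, M. (2009). Discrete chain graph models. *Bernoulli* **15**, 736–753.

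Drton, M. & Garcia, L. D. (n.d.). A comparison of a Gaussian and a binary ancestral graph model. Manuscript.

Drton, M. & Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* **91**, 383–392.

Hoşten, S. & Sullivant, S. (2007). The algebraic complexity of maximum likelihood estimation for bivariate missing data. `arXiv:0709.0935`.

Richardson, T. S. & Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

Scholten, G. & Vinzant, C. (2018). Semi-inverted linear spaces and an analogue of the broken circuit complex. `arXiv:1804.02029`.

Varchenko, A. (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* **97**, 385–401.

Zaslavsky, T. (1975). Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* **1**, no. 154.
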